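# Optimal Sample Sizes for Selection from Many Gaussian Populations with Unknown Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study indifference-zone selection of the best $s$ out of $k+s$ independent Gaussian populations as $k\to\infty$. Jacobovic and Zuk found the asymptotic sample size of the single-stage procedure for a known variance. They also analyzed the two-stage procedures of Dudewicz–Dalal and Rinott for a fixed first-stage size. We determine the optimal sample size under unknown, unequal variances among all procedures, even fully sequential ones, in which the sampling of each population depends only on its own data. For indifference parameter $\Delta$ and confidence $p$, a population with variance $\sigma^2$ costs asymptotically $p^{1/s}n$ observations, where
$$\sqrt{k^{2/n}-1}+\sqrt{s^{2/n}-1}=\Delta/\sigma .$$
Three stages attain this for all variances at once. Two stages do so if and only if $\ln s=o(\ln k)$. We also find the asymptotics of the Dudewicz–Dalal and Rinott constants uniformly in the first-stage size. This answers three questions of Jacobovic and Zuk, and disproves their conjecture that a first stage of size $2\ln k$ is optimal and makes the two procedures equivalent.

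## 1 Introduction

A simulation study often has to pick a few good designs from a long list, using noisy output whose variability is unknown and differs between designs. Ranking and selection (R&S) theory asks how much sampling this requires; see [8] for a review. In Bechhofer's indifference-zone formulation [1], the selection must be correct with probability at least $p$ whenever the good designs lead the others by at least $\Delta$.

For a known common variance, Bechhofer's procedure uses one stage. For unknown variances, the standard procedures are those of Dudewicz and Dalal [4] and Rinott [14], both built on Stein's two-stage method [16]. All three are *local*: the number of observations from a population depends only on that population's data. They can therefore be run in parallel, with no communication before the final comparison. Procedures which compare populations during sampling can select the best one with $O(k)$ observations [5, 17], and they are outside the scope of this paper.

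Robbins and Siegmund [15] found the growth of Bechhofer's sample size in the number of populations. Jacobovic and Zuk [10, Theorem 3.1] extended their result to the selection of a growing number of populations. They also proved [10, Theorems 4.1–4.3] that, for a fixed first-stage size $\nu+1$, Rinott's procedure with its simplified constant costs $2^{2/\nu}$ times as much as the Dudewicz–Dalal procedure, while the corresponding ratio at $\nu=\infty$ is $2$. They left three questions:

1. How does Rinott's sharper constant $h_k^*$ grow?
2. Is a first stage of size $2\ln k$ optimal, with relative efficiency one, as they conjectured?
3. How do the procedures compare under the actual probability of correct selection?

Jacobovic [9] later expressed the expected sample sizes for growing $\nu$ through the constants of the procedures, and left the behavior of these constants open. Neither paper gives a lower bound for a class of procedures.

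Section 2 treats maxima of Student variables with varying degrees of freedom. Section 3 contains the main result, Theorem 3.1. It gives the unknown-variance form of the generalized Robbins–Siegmund formula, with a lower bound for all local procedures and a procedure which attains it. Theorem 3.2 shows when a third stage is necessary. Section 4 extends the two-stage results of [10] to all first-stage sizes and answers the three questions. It also shows that the best-tuned Dudewicz–Dalal procedure can exceed the optimum by an arbitrarily large factor.

Several ingredients are known. The procedures of Section 3 combine Stein's method with a pilot sample, as in triple sampling [7]. The lower bound uses a change of measure in the manner of Lai and Robbins [12]. The alternative with inflated variance, which has divergence $\frac12\ln(1+\Delta^2/\sigma^2)$, is familiar from bandit problems [2, 11]. The known-variance threshold $(\sqrt{\ln k}+\sqrt{\ln s})^2$ also occurs in exact support recovery [3, 6]. The closest earlier lower bound that we know for local sampling is that of Malloy and Nowak [13]. There the null distribution is known, and the cost per population is of order $\ln s$ rather than $\ln k$.

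## 2 Asymptotics of Maxima of Student Variables

Throughout, $L=\ln k$ and limits are taken as $k\to\infty$, possibly along a subsequence. For $x,y\ge0$ and real $\nu>0$, put
$$f(y)=\sqrt{e^{2y}-1},\qquad u_\nu(x)=\sqrt\nu\,f(x/\nu),\qquad u_\infty(x)=\sqrt{2x},\qquad c_\nu=\frac{\Gamma(\frac{\nu+1}{2})}{\nu\sqrt\pi\,\Gamma(\frac\nu2)} .$$
Convexity of the exponential gives
$$f(\beta y)\le\sqrt\beta\,f(y),\qquad 0\le\beta\le1. \tag{2.1}$$
Hence $u_\nu(x)$ decreases in $\nu$ to $u_\infty(x)$. Since $(\ln u_\nu)'(x)=1/[\nu(1-e^{-2x/\nu})]$, we also have
$$\frac1\nu\le(\ln u_\nu)'(x)\le\frac1\nu+\frac1{2x}. \tag{2.2}$$

Let $\nu\le\nu'$ belong to $\mathbb N\cup\{\infty\}$ and depend on $k$. Let $T_1,\dots,T_k\sim t_\nu$ and $T_1',\dots,T_k'\sim t_{\nu'}$ be independent, where $t_\infty=N(0,1)$.

**Theorem 2.1.** *If $\nu=o(L)$, then*
$$\max_i(T_i+T_i')=\max_i\max(T_i,T_i')+o_{\mathbb P}(u_\nu(L)).$$

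**Theorem 2.2.** *Let $\nu\to\infty$ at any rate, and put $m_k=\max_{0\le x\le L}\{u_\nu(x)+u_{\nu'}(L-x)\}$. Then, in probability,*
$$\frac{\max_iT_i}{u_\nu(L)}\to1,\qquad \frac{\max_i(T_i+T_i')}{m_k}\to1 .$$

### 2.1 Proofs

Both theorems rest on a tail estimate which is uniform in $\nu$.

**Lemma 1.** *For $T\sim t_\nu$ and $x\ge0$,*
$$\frac{e^{-x}}{7\sqrt{\min(\nu,1+x)}}\le \mathbb P(T>u_\nu(x))\le\frac{e^{-x}}2 .$$
*For finite $\nu$, we have $(6\pi\nu)^{-1/2}\le c_\nu\le(2\pi\nu)^{-1/2}$, and $e^x\,\mathbb P(T>u_\nu(x))\to c_\nu$ as $x\to\infty$.*

*Proof.* Let $\nu<\infty$ and $W\sim\chi^2_\nu/\nu$. The density of $T$ at zero is $\sqrt\nu\,c_\nu=\mathbb E\sqrt W/\sqrt{2\pi}$. Hölder's inequality gives $3^{-1/2}\le(\mathbb EW^2)^{-1/2}\le\mathbb E\sqrt W\le1$, which proves the bounds on $c_\nu$.

The variable $(1+T^2/\nu)^{-1}$ is $\mathrm{Beta}(\nu/2,1/2)$. Rescaling the beta integral gives
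$$\mathbb P(T>u_\nu(x))=c_\nu e^{-x}\,\mathbb E\big(1-e^{-2x/\nu}U\big)^{-1/2},\qquad U\sim\mathrm{Beta}(\nu/2,1).$$
The expectation decreases to $1$ as $x\to\infty$, and the left side equals $1/2$ at $x=0$. This proves the upper bound and the limit. Since $\mathbb EU=\nu/(\nu+2)$, Jensen's inequality shows that the expectation is also at least $\sqrt{\nu/(2+2x)}$. The lower bound follows because $\sqrt{12\pi}<7$. For $\nu=\infty$, pass to the limit. ∎

*Proof of Theorem 2.1.* Put $w=u_\nu(2L/3)$. By (2.2), $w\le e^{-L/(3\nu)}u_\nu(L)=o(u_\nu(L))$. By Lemma 1, the probability that $\min(|T_i|,|T_i'|)>w$ for some $i$ is at most $k^{-1/3}$. Also $\mathbb P(\max_iT_i\le w)\to0$. Outside these two events, the two maxima in the statement differ by at most $w$. ∎

*Proof of Theorem 2.2.* Put $r=\min(\nu,L)\to\infty$. By Lemma 1,
$$\mathbb P\big(\max_iT_i>u_\nu(L+\sqrt r)\big)\le e^{-\sqrt r},\qquad \mathbb P\big(\max_iT_i\le u_\nu(L-\sqrt r)\big)\le\exp\Big(-\frac{e^{\sqrt r}}{7\sqrt{1+r}}\Big).$$
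By (2.2), $|\ln u_\nu(L\pm\sqrt r)-\ln u_\nu(L)|\le2/\sqrt r$ for large $k$. This proves the first limit.

For the second limit, pass to a subsequence on which either $\nu=o(L)$ or $\nu\ge cL$ for some $c>0$. In the first case, $u_\nu(L)\le m_k\le u_\nu(L)+u_\nu(L/2)\sim u_\nu(L)$. The claim then follows from Theorem 2.1 and the first limit, applied to both samples.

In the second case, fix $\epsilon\in(0,1)$ and put $C=2/c+1/2$. By (2.2), for $u\in\{u_\nu,u_{\nu'}\}$ and $x\le L$,
$$u((1+\epsilon)x)\le(1+\epsilon)^Cu(x),\qquad u((1-\epsilon)x)\ge(1-\epsilon)^Cu(x).$$
By Lemma 1, the variables $E_i=u_\nu^{-1}(|T_i|)$ and $E_i'=u_{\nu'}^{-1}(|T_i'|)$ are stochastically smaller than standard exponentials. Thus $\mathbb P(E_i+E_i'>y)\le(1+y)e^{-y}$. With probability tending to one, $E_i+E_i'\le(1+\epsilon)L$ for all $i$, and then $\max_i(T_i+T_i')\le(1+\epsilon)^Cm_k$.

Conversely, let $x$ attain $m_k$. The $k$ independent events
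$$\{T_i>u_\nu((1-\epsilon)x),\ T_i'>u_{\nu'}((1-\epsilon)(L-x))\}$$
each have probability at least $k^{\epsilon-1}/(49(1+L))$. With probability tending to one, one of them occurs, and then $\max_i(T_i+T_i')\ge(1-\epsilon)^Cm_k$. ∎

## 3 Robbins–Siegmund Result for Unknown Variances

Subsection 3.1 sets up the model and Subsection 3.2 defines two procedures. Subsections 3.3 and 3.4 determine the optimal sample size and the number of stages it requires.

### 3.1 Statistical Framework

Let $X_{ij}\sim N(\theta_i,\sigma_i^2)$, $i=1,\dots,k+s$, $j\ge1$, be independent, where $k\ge2$ and $1\le s=s_k\le k$. Thus $k$ counts the inferior populations; it is $k-s_k$ in [10, Section 3]. Fix $\Delta>0$ and $p\in(0,1)$. Let $\Theta=\{\theta:\theta_{[k+1]}-\theta_{[k]}\ge\Delta\}$, where $\theta_{[1]}\le\dots\le\theta_{[k+s]}$ are the ordered means. A procedure is *valid* if, for every $\theta\in\Theta$ and all variances, it selects the $s$ best populations with probability at least $p$.

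Let $U_1,U_2,\dots$ be independent uniform variables, used for randomization. A procedure is *local* if each sample size $N_i\ge0$ is a stopping time for $U_i,X_{i1},X_{i2},\dots$, almost surely finite under every Gaussian distribution. The stopping rules may differ between populations. The selection may be any randomized function of all the *records* $(U_i,X_{i1},\dots,X_{iN_i})$. A local procedure has $r$ *stages* if each population is sampled in $r$ batches, the size of each being determined by $U_i$ and the earlier batches from that population.

Suppose the variance is common and known, and $s$ and $\ln s/\ln k$ have limits. Then [10, Theorem 3.1] shows that the single-stage sample size per population is asymptotic to
$$n_k^0(\sigma)=\frac{2\sigma^2}{\Delta^2}\big(\sqrt{\ln k}+\sqrt{\ln s}\big)^2 .$$
For $x>0$ and $x'\ge0$, let $n(\sigma;x,x')$ be the unique positive solution $n$ of
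$$f(x/n)+f(x'/n)=\Delta/\sigma . \tag{3.1}$$
Put $n_k(\sigma)=n(\sigma;\ln k,\ln s)$. For example, $n_k(\sigma)=2\ln k/\ln(1+\Delta^2/\sigma^2)$ when $s=1$.

**Lemma 2.** *The function $n(\sigma;x,x')$ increases in each argument. For $\rho\ge1$ and $0\le\epsilon\le1$,*
$$n(\rho\sigma;x,x')\le\rho^2n(\sigma;x,x'),$$
$$n(\sigma;x+\epsilon^2x,\,x'+\epsilon^2x)\le(1+\epsilon)(1+\sqrt\epsilon)^2\,n(\sigma;x,x').$$

*Proof.* Monotonicity is clear. By (2.1), multiplying $n$ by $\rho^2$ divides the left side of (3.1) by at least $\rho$. This gives the first inequality. For the second, let $n=n(\sigma;x,x')$. We have $(x+\epsilon^2x)/(1+\epsilon)\le x$ and $(x'+\epsilon^2x)/(1+\epsilon)\le\max(x',\epsilon x)$. So, with the enlarged arguments, the left side of (3.1) at $(1+\epsilon)n$ is at most
$$f(x/n)+f(x'/n)+f(\epsilon x/n)\le(1+\sqrt\epsilon)\Delta/\sigma .$$
A further factor $(1+\sqrt\epsilon)^2$ in $n$ brings it to at most $\Delta/\sigma$. ∎

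### 3.2 The Procedures

Put
$$\alpha=\frac{1-p}{3(1+L)},\qquad x=\ln\frac k\alpha,\qquad x'=\ln\frac s\alpha,\qquad \lambda=\Big(\frac p{1-3\alpha}\Big)^{1/s}<1,$$
and write $\tilde n(\sigma)=n(\sigma;x,x')$.

> **Algorithm 1.** *Parameters:* an integer $\nu_0\ge5$ and $\rho\ge1$. Each population is treated separately and receives a score $\xi$.
>
> **Stage One.** With probability $1-\lambda$, take no observations and set $\xi=-\infty$. Otherwise take $\nu_0+1$ observations, with sample variance $S_0^2$. Set $\nu=\max\{\nu_0,\lceil\tilde n(\rho S_0)\rceil\}$ and $h=u_\nu(x)+u_\nu(x')$.
>
> **Stage Two.** Take $\nu+1$ new observations, with sample variance $S^2$. Set $N=\max\{\nu+1,\lceil h^2S^2/\Delta^2\rceil\}$.
>
> **Stage Three.** Take $N-\nu-1$ more observations. Let $\bar X$ be the mean of the $N$ observations of Stages Two and Three, and set $\xi=\bar X-u_\nu(x)S/\sqrt N$.
>
> **Output:** the $s$ populations with the largest scores.

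The three-stage procedure $P_3$ is Algorithm 1 with $\nu_0=4+\lceil\sqrt x\rceil$ and $\rho=1$.

The two-stage procedure $P_2$ uses $\nu_0=4+\lceil\sqrt{xx'}\rceil$ and the solution $\rho>1$ of $\nu_0I(1/\rho)=2x'$, where $I(w)=w-1-\ln w$. It never takes a third batch: a population with $N>\nu+1$ is given the score $-\infty$ instead.

The first assertion of the next lemma is Stein's [16].

**Lemma 3.** *Let $S^2$ be the sample variance of the first $\nu+1$ observations from $N(\theta,\sigma^2)$. Let $N=\max\{\nu+r,\lceil h^2S^2/\Delta^2\rceil\}$ with $r\in\{1,2\}$, and put $B=h^2\sigma^2/\Delta^2$. Then $\sqrt N(\bar X_N-\theta)/S\sim t_\nu$, and*
$$0\le\mathbb EN-\max(\nu,B)\le2B^{2/3}+2 .$$

*Proof.* Given $S$, the mean $\bar X_N$ is $N(\theta,\sigma^2/N)$. This gives the first assertion. With $W=S^2/\sigma^2$ we have $0\le N-\max(\nu,BW)\le2$. The difference $\mathbb E\max(\nu,BW)-\max(\nu,B)$ is nonnegative by Jensen's inequality. It is at most $\nu$, and also at most $B\,\mathbb E|W-1|\le B\sqrt{2/\nu}$. Hence it is at most $\nu^{1/3}(B\sqrt{2/\nu})^{2/3}\le2B^{2/3}$. ∎

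### 3.3 Asymptotic Sample-Size

**Theorem 3.1.** *Let $1\le s_k\le k$ be any sequence, and fix $C_0\ge1$ and $\sigma_0>0$.*

1. *Consider any sequence of valid local procedures, and any sequence of parameters with $|\theta_i-\theta_j|\le C_0\Delta$ and $\sigma_i\le C_0\sigma_j$ for all $i,j$. Then*
$$\sum_i\mathbb EN_i\ge(1-o(1))\,p^{1/s}\sum_in_k(\sigma_i). \tag{3.2}$$
2. *The procedures $P_2$ and $P_3$ are valid for every $k$. Under $P_3$, uniformly in $\theta_i\in\mathbb R$ and $\sigma_i\ge\sigma_0$,*
$$\mathbb EN_i\le(1+o(1))\,p^{1/s}\,n_k(\sigma_i). \tag{3.3}$$
*If $\ln s=o(\ln k)$, the same holds under $P_2$.*
3. *If the variances are known, (3.2) holds with $n_k^0$ in place of $n_k$. A valid single-stage procedure then satisfies (3.3) with $n_k^0$.*

For the lower bound, we show that a population which is stopped early leaves a record that could have come from either a superior or an inferior population. The following lemma limits how often this can happen.

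**Lemma 4.** *Consider valid local procedures, with $s$ constant or $s\to\infty$. Put $\ell=0$ in the first case and $\ell=\ln s$ in the second. Fix $\eta,\delta\in(0,1)$, and let $A$ be a set of $m\ge\eta k$ populations. For $i\in A$, let $P_i^0$ and $P_i^1$ be the laws of the $i$th record under two Gaussian distributions, whose means satisfy $\theta_i^1-\theta_j^0\ge\Delta$ for all $i,j\in A$. Let $Q_i$ be measures of total mass $q_i\le1$ such that*
$$Q_i\le e^{(1-\delta)L}P_i^0,\qquad Q_i\le e^{(1-\delta)\ell}P_i^1. \tag{3.4}$$
*Then $m^{-1}\sum_{i\in A}q_i\le1-p^{1/s}+o(1)$.*

*Proof.* Passing to a subsequence, we may assume that the average converges to some $q>0$. Put $s'=\min(s,\lfloor m/2\rfloor)$, and note that $m-s'\le k$. Let $\mathcal S$ be a uniformly random subset of $A$ of size $s'$. Give the populations in $\mathcal S$ their distribution $1$, and those in $A\setminus\mathcal S$ their distribution $0$. Outside $A$, keep the variances, give $s-s'$ fixed populations the mean $\max_i\theta_i^1$, and give the rest the mean $\min_i\theta_i^0$. The resulting mean vector lies in $\Theta$, and a correct selection identifies $\mathcal S$.

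Let $R_i\in(0,\infty)$ be $dP_i^1/dP_i^0$ evaluated at the $i$th record. By locality the records are independent given $\mathcal S$. So the posterior probability $w(\mathcal S')$ of a subset $\mathcal S'$ is proportional to $\prod_{i\in\mathcal S'}R_i$. Consider the subsets obtained from $\mathcal S$ by one exchange. For any $\tau>0$ they give
$$\frac1{w(\mathcal S)}\ge\sum_{i\in\mathcal S}\sum_{j\in A\setminus\mathcal S}\frac{R_j}{R_i}\ge Y_0Y_1,\qquad Y_0=\sum_{j\in A\setminus\mathcal S}\min\Big(1,\frac{R_j}\tau\Big),\quad Y_1=\sum_{i\in\mathcal S}\min\Big(1,\frac\tau{R_i}\Big).$$
The probability that the selected set is correct and has posterior probability at most $\epsilon$ is at most $\epsilon$. Validity therefore implies
$$p\le\epsilon+\mathbb P(Y_0Y_1<1/\epsilon)\qquad\text{for all }\epsilon>0. \tag{3.5}$$

Given $\mathcal S$, both $Y_0$ and $Y_1$ are sums of independent variables in $[0,1]$, so their variances are at most their means. Each therefore tends to infinity in probability if its conditional mean does. The summands of $Y_0$ have means equal to the masses of the measures $P_j^0\wedge\tau^{-1}P_j^1$. Those of $Y_1$ have means equal to the masses of $P_i^1\wedge\tau P_i^0$. By Chebyshev's inequality for sampling without replacement, the average of the $q_j$ over $A\setminus\mathcal S$ tends to $q$ in probability. So does the average over $\mathcal S$ if $s\to\infty$.

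**Case 1: $s\to\infty$.** Take $\tau=(k/s)^{1-\delta}$. By (3.4), the two masses are at least $k^{\delta-1}q_j$ and $s^{\delta-1}q_i$. For large $k$ we have $m-s'\ge\eta k/2$ and $s'\ge\eta s/3$. Hence $Y_0,Y_1\to\infty$ in probability, which contradicts (3.5). So the average of the $q_i$ must tend to zero.

**Case 2: $s$ is constant.** Now $s'=s$ for large $k$. Take $\tau=k^{1-\delta/2}$. The first mass is at least $q_j/\tau$, so $Y_0\to\infty$ in probability. Markov's inequality gives $P_i^0(R_i>\tau)\le1/\tau$, and so
$$P_i^1(R_i\le\tau)\ge Q_i(R_i\le\tau)\ge q_i-k^{-\delta/2}.$$
Consequently
$$\mathbb P(Y_1<1)\le\mathbb E\prod_{i\in\mathcal S}(1-q_i+k^{-\delta/2})\to(1-q)^s.$$
By (3.5), $p\le(1-q)^s$. ∎

*Proof of Theorem 3.1.*

**1.** Fix $\delta\in(0,1/2)$. Split the populations into a bounded number of cells, within which the means differ by at most $\delta\Delta$ and the standard deviations by a factor of at most $1+\delta$. It suffices to consider subsequences on which $|A|/k$ converges for every cell $A$, and $s$ is constant or tends to infinity. By Lemma 2, $n_k(\sigma_i)\le C_0^2n_k(\sigma_j)$ for all $i,j$. So cells of size $o(k)$ contribute negligibly to the right side of (3.2).

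Let $A$ be any other cell, let $\sigma=\min_{i\in A}\sigma_i$, and let $\ell$ be as in Lemma 4. Put
$$n=n\Big(\frac\sigma{1+\delta};L,\ell\Big),\qquad a=\sigma f(L/n),\qquad b=\sigma f(\ell/n).$$
Then $a+b=(1+\delta)\Delta$. Lemma 2 gives
$$n\ge(1-o(1))(1+\delta)^{-4}n_k(\sigma_i),\qquad i\in A. \tag{3.6}$$
For constant $s$, this uses its second inequality with $\epsilon^2=\ln s/L$.

Let $P_i$, $P_i^0$ and $P_i^1$ be the laws of the $i$th record under
$$N(\theta_i,\sigma_i^2),\qquad N(\theta_i-a,\ \sigma_i^2+a^2),\qquad N(\theta_i+b,\ \sigma_i^2+b^2), \tag{3.7}$$
respectively. The means satisfy the condition of Lemma 4.

At an observation $\theta_i+\sigma_iZ$, the log-likelihood ratio of $N(\theta_i,\sigma_i^2)$ against $N(\theta_i+r\sigma_i,(1+r^2)\sigma_i^2)$ is
$$\frac12\ln(1+r^2)+\frac{r^2(1-Z^2)-2rZ}{2(1+r^2)}.$$
For standard normal $Z$, its mean is $\frac12\ln(1+r^2)$. Its variance is at most $r^2/(1+r^2)$, which is at most twice the mean.

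Let $\Lambda_l^0$ and $\Lambda_l^1$ be the log-likelihood ratios of the first distribution in (3.7) against the second and third, based on $l$ observations. Under the first distribution they are random walks. Their step means are at most $L/n$ and $\ell/n$, and their step variances are at most $2L/n$ and $2\ell/n$. Let $Q_i$ be the restriction of $P_i$ to the event
$$\{N_i\le(1-2\delta)n,\ \ \Lambda^0_{N_i}\le(1-\delta)L,\ \ \Lambda^1_{N_i}\le(1-\delta)\ell\}.$$
Since $dP_i/dP_i^j=\exp\Lambda^j_{N_i}$, condition (3.4) holds.

By Kolmogorov's inequality, $\Lambda^0_l$ exceeds $(1-\delta)L$ for some $l\le(1-2\delta)n$ with probability at most $2/(\delta^2L)$. The corresponding probability for $\Lambda^1$ is at most $2/(\delta^2\ell)$ if $s\to\infty$. It is zero if $s$ is constant, since then $b=0$. Hence $q_i\ge P_i(N_i\le(1-2\delta)n)-o(1)$, uniformly in $i$. Lemma 4 now gives
$$\sum_{i\in A}\mathbb EN_i\ge(p^{1/s}-o(1))(1-2\delta)\,n\,|A|.$$
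Use (3.6), sum over the cells, and let $\delta\to0$.

**2.** *Validity.* Consider a population which is sampled in Algorithm 1. Given Stage One, $T=\sqrt N(\bar X-\theta)/S$ is $t_\nu$ by Lemma 3. Moreover $\xi-\theta=(T-u_\nu(x))S/\sqrt N$ and $hS/\sqrt N\le\Delta$. So Lemma 1 gives
$$\mathbb P(\xi\ge\theta)=\mathbb P(T\ge u_\nu(x))\le\frac\alpha{2k},\qquad \mathbb P(\xi<\theta-\Delta)\le\mathbb P(T<-u_\nu(x'))\le\frac\alpha{2s}.$$

Put $\hat n=\tilde n(\rho S_0)\le\nu$. Since $u_\nu$ decreases in $\nu$,
$$h^2\le\big(u_{\hat n}(x)+u_{\hat n}(x')\big)^2=\frac{\hat n\Delta^2}{\rho^2S_0^2}. \tag{3.8}$$
Hence $N=\nu+1$ whenever $S\le\rho S_0$. The modification in $P_2$ can only lower a score. By Chernoff's bound for $\chi^2$ variables, it does so with probability at most
$$\mathbb P(S^2>\rho\sigma^2)+\mathbb P(S_0^2<\sigma^2/\rho)\le e^{-\nu_0I(\rho)/2}+e^{-\nu_0I(1/\rho)/2}\le\frac{2\alpha}s .$$
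Here we used $\nu\ge\nu_0$ and $I(\rho)\ge I(1/\rho)$.

All $s$ superior populations are sampled with probability $\lambda^s$. Given this, with probability at least $1-3\alpha$ every inferior score is below $\theta_{[k]}$ and every superior score is at least $\theta_{[k+1]}-\Delta\ge\theta_{[k]}$. So both procedures are correct with probability at least $\lambda^s(1-3\alpha)=p$.

*Sample size.* Put $V=\rho^2S_0^2/\sigma^2$ and $Y=\max(V,1/V)\,\tilde n(\sigma)$. Lemma 2 gives $\hat n\le\max(1,V)\,\tilde n(\sigma)$. Hence $\nu\le\nu_0+Y$, and (3.8) gives $B=h^2\sigma^2/\Delta^2\le\hat n/V\le Y$. Apply Lemma 3 given Stage One, and then Jensen's inequality. Counting all stages,
$$\mathbb EN_i\le\lambda\big(2\nu_0+3+\mathbb EY+2(\mathbb EY)^{2/3}\big).$$

For $P_3$ we have $\nu_0\to\infty$, $\nu_0=o(L)$ and $\rho=1$. For $P_2$ with $\ln s=o(L)$ we have $x'=o(x)$, so again $\nu_0\to\infty$ and $\nu_0=o(L)$. Also $x'/\nu_0\to0$, so $\rho\to1$. The variable $W=S_0^2/\sigma^2$ has $\mathbb E(W-1)^2=2/\nu_0$ and $\mathbb EW^{-2}\le25/3$. By the Cauchy–Schwarz inequality, $\mathbb E\max(V,1/V)\to1$.

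Lemma 2 with $\epsilon^2=\ln(1/\alpha)/L$ gives $\tilde n(\sigma)\sim n_k(\sigma)$ uniformly in $\sigma$. Finally, $\lambda\sim p^{1/s}$ and $n_k(\sigma)\ge2L/\ln(1+\Delta^2/\sigma_0^2)$. This proves (3.3).

**3.** Replace $f(y)$ by $\sqrt{2y}$. Then (2.1) and Lemma 2 still hold, and $n_k$ becomes $n_k^0$. In (3.7), give all three distributions the variance $\sigma_i^2$. A shift by $r\sigma_i$ now gives log-likelihood steps with mean $r^2/2$ and variance $r^2$. So the proof of part 1 applies, and it changes no variance.

For the upper bound, skip each population with probability $1-\lambda$. Otherwise take $N=\lceil\tilde n(\sigma_i)\rceil$ observations and use the score $\bar X-\sigma_i\sqrt{2x/N}$. Validity follows as in part 2 with $\nu=\infty$, and $\tilde n(\sigma_i)\sim n_k^0(\sigma_i)$. ∎

**Remark 1.** The factor $p^{1/s}$ comes from skipping populations at random. With $\lambda=1$, the bound (3.3) holds without this factor, and the probability of correct selection tends to one.

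**Remark 2.** For $s=1$, the inequality $1/\ln(1+d)<1/d+1/2$ gives $n_k(\sigma)-n_k^0(\sigma)<\ln k$. So, to first order, not knowing the variances costs at most $\ln k$ extra observations per population. The approximate calculation in [10] gave a multiplicative factor $e$.

### 3.4 The Number of Stages

**Theorem 3.2.** *Let $\ln s/\ln k\to C>0$. Consider valid local two-stage procedures with first-stage sizes $M_i$. Let $k$ means equal $0$, let $s$ means equal $\Delta$, and let all variances equal a fixed $\sigma^2$. Then*
$$\sum_i\mathbb EN_i\sim(k+s)\,n_k(\sigma)\quad\text{implies}\quad\sum_i\mathbb EM_i\sim(k+s)\,n_k(\sigma).$$
*In particular, the bound (3.2) is attained for at most one value of $\sigma$.*

*Proof.* Put $n=n_k(\sigma)$, $d_0=L/n$, $d_1=(\ln s)/n$, $a=\sigma f(d_0)$ and $b=\sigma f(d_1)$. Then $a+b=\Delta$ and $b\le a$. Moreover $d_0\to y$, where $f(y)+f(Cy)=\Delta/\sigma$. So $a$ and $b$ have positive limits, and so does
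$$g=\frac12\ln\Big(1+\frac{b^2}{\sigma^2}\Big)-\frac{b^2}{2(\sigma^2+b^2)} .$$
Choose $\zeta\in(0,1/2]$ such that $g\ge\zeta d_0\ge\zeta d_1$ for large $k$.

Keep $P_i^0$ and $P_i^1$ as in (3.7). Replace $P_i$ by the law $\tilde P_i$ under which the first $M_i$ observations are $N(\theta_i,\sigma^2)$ and later ones are $N(\theta_i,\sigma^2+b^2)$. Since there are only two stages, this does not change the distribution of $(M_i,N_i)$.

Let $\Lambda^0$ and $\Lambda^1$ be the new log-likelihood ratios. Given $U_i$, they have independent steps with bounded variances. The first $M_i$ steps have means $d_0$ and $d_1$. Later steps have means
$$d_0-d_1+\frac{b^2}{2(\sigma^2+a^2)}\le d_0-g\qquad\text{and}\qquad\frac{b^2}{2(\sigma^2+b^2)}=d_1-g .$$
So for $l\ge M_i$, the conditional mean of $\Lambda_l^j$ is at most $d_j(\zeta M_i+(1-\zeta)l)$.

Fix $\delta\in(0,1/2)$ and let $G_i=\{\zeta M_i+(1-\zeta)N_i\le(1-2\delta)n\}$. On $G_i$ we have $N_i\le2n$. By Kolmogorov's inequality, both sums stay within $\delta\ln s$ of their conditional means up to time $2n$, except with probability $O(n/(\ln s)^2)=o(1)$. Let $Q_i$ be the restriction of $\tilde P_i$ to
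$$G_i\cap\{\Lambda^0_{N_i}\le(1-\delta)L,\ \Lambda^1_{N_i}\le(1-\delta)\ln s\}.$$
It satisfies (3.4) and has mass $\mathbb P(G_i)-o(1)$.

Apply Lemma 4 to the inferior populations. Along subsequences where $s/k$ is bounded below, apply it also to the superior ones. This gives $\sum_i\mathbb P(G_i)=o(k)$. As $\delta$ is arbitrary,
$$\zeta\sum_i\mathbb EM_i+(1-\zeta)\sum_i\mathbb EN_i\ge(1-o(1))(k+s)\,n .$$
Together with $M_i\le N_i$, this proves the implication. Finally, $\mathbb EM_i$ does not depend on $\sigma$, whereas $\lim n_k(\sigma)/L=1/y$ is strictly increasing in $\sigma$. ∎

Theorem 3.1 and Theorem 3.2, applied along subsequences, give the following dichotomy.

**Corollary 1.** *Valid local two-stage procedures can satisfy (3.3) for all variances at once if and only if $\ln s=o(\ln k)$.*

## 4 The Classical Two-Stage Procedures

This section finds the sample sizes of the procedures in [4, 14] for every first-stage size, and compares them with the optimum of Section 3.

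### 4.1 Statistical Framework

Let $s=1$. Both procedures take $N_0=\nu+1$ observations from each population and compute the sample variances $S_i^2$. As in [10], the $i$th sample is then completed to size
$$N_i=\max\{\nu+2,\lceil h^2S_i^2/\Delta^2\rceil\}.$$
The Dudewicz–Dalal procedure $P_E$ compares weighted means, which are distributed as $\theta_i+\Delta T_i/h$ with independent $T_i\sim t_\nu$ [4]. Rinott's procedure $P_R$ compares ordinary means.

Let $G_\nu$ and $g_\nu$ be the distribution function and density of $t_\nu$, and let $W_0,W_1\sim\chi^2_\nu/\nu$ be independent. The constants $h_k^{(1)}$, $h_k^{(*)}=h_k^*$ and $h_k^{(2)}$ solve, respectively,
$$\int G_\nu^k(y+h)g_\nu(y)\,dy=p,$$
$$\mathbb E\Big[\Big(\mathbb E\big[\Phi\big(h/\sqrt{1/W_0+1/W_1}\big)\,\big|\,W_0\big]\Big)^k\Big]=p,$$
$$\Big[\int G_\nu(y+h)g_\nu(y)\,dy\Big]^k=p .$$

The first constant is exact for $P_E$. The other two come from Rinott's lower bounds on the probability of correct selection of $P_R$. To study the actual probability, let $h_k^{(0)}$ be the infimum of those $h>0$ for which $P_R$ is valid. A positive infimum is attained, because for fixed parameters the probability of correct selection is continuous in $h$.

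### 4.2 Asymptotic Efficiency

For $t>0$, define $\Psi_0(t)=\Psi_1(t)=e^t-1$ and
$$\Psi_*(t)=\max_{0\le z\le t}\big(\sqrt{e^z-1}+\sqrt{t-z}\big)^2,\qquad \Psi_2(t)=\max_{0\le z\le t}\big(\sqrt{e^z-1}+\sqrt{e^{t-z}-1}\big)^2 .$$

**Lemma 5.** *Each $\Psi_j(t)/t$ is continuous and strictly increasing, and $\Psi_1<\Psi_*<\Psi_2<2\Psi_1$. Explicitly,*
$$\Psi_2(t)=\begin{cases}4(e^{t/2}-1),&t\le\ln4,\\ e^t,&t\ge\ln4,\end{cases}\qquad\quad \Psi_*(t)=\frac{(1-w)(1+w)^2}{w},$$
*where $w\in(0,1)$ is the unique solution of $w(1-w)-\ln w=t$. The ratios $\Psi_*/\Psi_1$ and $\Psi_2/\Psi_1$ tend to $2$ as $t\to0$ and to $1$ as $t\to\infty$.*

*Proof.* Both maxima are attained only in the interior, since the square roots have infinite slope at zero. With $e^y-1>y$, this gives $\Psi_1<\Psi_*<\Psi_2$. For monotonicity and continuity, substitute $z=\beta t$ and note that $(e^{\beta t}-1)/t$ is strictly increasing when $\beta>0$.

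For $\Psi_2$, call the two square roots $a$ and $b$. The constraint is
$$e^t=(1+a^2)(1+b^2)=(a+b)^2+(1-ab)^2,$$
and $ab$ ranges over $[0,e^{t/2}-1]$. This gives the formula, and the formula gives $\Psi_2<2\Psi_1$.

For $\Psi_*$, the first-order condition is $t-z=w(1-w)$ with $w=e^{-z}$. Its solution is unique because $w(1-w)-\ln w$ is strictly decreasing. The limits follow from $\Psi_*(t)\ge2t$, the formula for $\Psi_2$, and the inequalities already proved. ∎

**Theorem 4.1.** *Put $t=2\ln k/\nu$ and $\kappa_\nu=(c_\nu/\ln(1/p))^{2/\nu}$. As $k\to\infty$, uniformly in $\nu\in\mathbb N$,*
$$\big(h_k^{(j)}\big)^2\sim\kappa_\nu\,\nu\,\Psi_j(t)\quad\text{for }j\in\{0,1,*\},\qquad \big(h_k^{(2)}\big)^2\sim2^{2/\nu}\kappa_\nu\,\nu\,\Psi_2(t).$$

*Proof.* Let $T_0,T_i,T_i'\sim t_\nu$, $Z_i\sim N(0,1)$ and $W_0$ be independent, and take maxima over $1\le i\le k$. The constants $h_k^{(1)}$, $h_k^*$ and $h_k^{(2)}$ are the $p$-quantiles of
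$$V_1=\max_iT_i+T_0,\qquad V_*=\max_i\big(T_i+Z_i/\sqrt{W_0}\big),\qquad V_2=\max_i(T_i+T_i').$$
To see this for $V_*$, condition on $W_0$ and on the $\chi^2$ variables in the denominators of the $T_i$.

We claim that, for large $k$, $h_k^{(0)}$ lies between $h_k^{(1)}$ and the $p$-quantile of $V_0=\max_iT_i^++T_0^+$. By Lemma 3, the errors of the means in $P_R$ have the form $\beta_i\Delta T_i/h$. Here the $T_i$ are independent $t_\nu$ variables and $\beta_i=hS_i/(\Delta\sqrt{N_i})\in(0,1]$. By symmetry of $t_\nu$, the probability of correct selection is therefore at least $\mathbb P(V_0<h)$ throughout $\Theta$. Since $V_0$ has no atoms in $(0,\infty)$, this gives the upper bound. For the lower bound, take $\theta=(0,\dots,0,\Delta)$ and let all variances tend to infinity. Then every $\beta_i\to1$ in probability, so the probability of correct selection tends to $\mathbb P(V_1<h)$. This is less than $p$ if $h<h_k^{(1)}$, and the claim follows.

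To prove uniformity, it suffices to treat sequences along which $\nu$ is constant or tends to infinity.

**Case 1: $\nu\to\infty$.** By Lemma 1, $\kappa_\nu\to1$. We have $T_0=O_{\mathbb P}(1)$ and
$$\big|V_*-\max_i(T_i+Z_i)\big|\le|W_0^{-1/2}-1|\max_i|Z_i|=o_{\mathbb P}(\sqrt L).$$
Both are negligible, since $\nu\Psi_j(t)\ge2L$. Apply Theorem 2.2, with $\nu'=\infty$ for $V_*$ and $\nu'=\nu$ for $V_2$. After the substitution $z=2x/\nu$, it gives $V_j/\sqrt{\nu\Psi_j(t)}\to1$ in probability for all four $j$. The same then holds for the quantiles.

**Case 2: $\nu$ is constant.** Put $u=\sqrt\nu\,k^{1/\nu}$. By Lemma 5, $\nu\Psi_j(t)\sim u^2$ for every $j$. By Lemma 1,
$$\mathbb P\big(\max_iT_i\le yu\big)\to\exp(-c_\nu y^{-\nu}),\qquad y>0,$$
and this limit law has $p$-quantile $\sqrt{\kappa_\nu}$. The variables $V_0$, $V_1$ and $V_*$ differ from $\max_iT_i$ by $O_{\mathbb P}(\sqrt L)=o_{\mathbb P}(u)$. By Theorem 2.1, $V_2$ differs by $o_{\mathbb P}(u)$ from a maximum of $2k$ independent $t_\nu$ variables. This replaces $c_\nu$ by $2c_\nu$. ∎

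**Corollary 2.** *Uniformly in $\nu$, we have $h_k^{(0)}\sim h_k^{(1)}$, $\;(h_k^*/h_k^{(1)})^2\sim\Psi_*(t)/\Psi_1(t)$, and*
$$\Big(\frac{h_k^{(2)}}{h_k^{(1)}}\Big)^2\sim\begin{cases}2^{2/\nu}/(1-k^{-2/\nu}),&\nu\le\log_2k,\\[2pt] 4/(1+k^{1/\nu}),&\nu>\log_2k.\end{cases}$$

The last formula joins the two values $2^{2/\nu}$ and $2$ found in [10]. The corollary also answers the first and third questions listed in the Introduction. For fixed $\nu$ we get $h_k^*\sim h_k^{(1)}$, so the factor $2^{2/\nu}$ is due entirely to the simplified constant. If both procedures are calibrated by their actual worst-case probability of correct selection, their constants are equivalent for every $\nu$. By Lemma 3, so are their expected sample sizes.

### 4.3 Choosing the Parameter $\nu$

Let $\mu_k^{(j)}(\nu)=\sum_i\mathbb EN_i$ when $h=h_k^{(j)}$. Assume that the numbers $v_i=\sigma_i^2/\Delta^2$ lie in a fixed compact subset of $(0,\infty)$, and that their empirical distribution converges weakly to $H$. Define
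$$J_j(t)=\frac2t\int\max\{1,v\Psi_j(t)\}\,dH(v),\qquad K_j=\min_{t>0}J_j(t),\qquad K_{\rm opt}=\int\frac{2\,dH(v)}{\ln(1+1/v)} .$$
The minimum exists because $J_j$ is continuous and tends to infinity at both ends. Note that $\sum_in_k(\sigma_i)\sim K_{\rm opt}\,k\ln k$. By Remark 1, $P_2$ needs asymptotically no more than this even without random skipping.

**Theorem 4.2.**

1. *For each $j$, $\min_\nu\mu_k^{(j)}(\nu)\sim K_j\,k\ln k$. A sequence $\nu_k$ is asymptotically optimal if and only if every limit point of $2\ln k/\nu_k$ in $[0,\infty]$ minimizes $J_j$.*
2. *$K_0=K_1<K_*<K_2<2K_1$.*
3. *$K_1\ge K_{\rm opt}$, with equality if and only if $H$ is a point mass. The ratio $K_1/K_{\rm opt}$ is unbounded over $H$.*

*Proof.* **1.** By Lemma 1, $\inf_\nu\kappa_\nu>0$. So Theorem 4.1 gives $c>0$ such that $(h_k^{(j)})^2\ge cL\,\Psi_1(t)/t\ge cL$ for all $\nu$ and all large $k$. By Lemma 3, uniformly in $\nu$,
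$$\mu_k^{(j)}(\nu)\sim\sum_i\max\big\{\nu,\ v_i(h_k^{(j)})^2\big\}.$$
Suppose $2L/\nu_k\to t_0\in[0,\infty]$. If $t_0=0$, the first entry of the maximum makes $\mu_k^{(j)}(\nu_k)/(kL)$ tend to infinity. If $t_0=\infty$, the second entry does. Otherwise $\nu_k\to\infty$, and Theorem 4.1 gives $\mu_k^{(j)}(\nu_k)/(kL)\to J_j(t_0)$. Every $t_0\in(0,\infty)$ arises from some sequence, so both assertions follow.

**2.** Each $\Psi_j$ is an increasing bijection of $(0,\infty)$. Hence
$$K_j=\min_{y>0}\frac2{\Psi_j^{-1}(y)}\int\max\{1,vy\}\,dH(v).$$
By Lemma 5 and $\Psi_2(t/2)<2\Psi_1(t/2)<\Psi_1(t)$, we have $\Psi_1^{-1}>\Psi_*^{-1}>\Psi_2^{-1}>\frac12\Psi_1^{-1}$. The inequalities between the $K_j$ are strict because the minima are attained.

**3.** For all $t$ and $v$,
$$\frac2t\max\{1,v(e^t-1)\}\ge\frac2{\ln(1+1/v)}, \tag{4.1}$$
with equality exactly when $t=\ln(1+1/v)$. Integrating proves the first assertion.

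For the second, let $H$ put mass $\epsilon$ at $1$ and mass $1-\epsilon$ at $1/(e^{1/\epsilon}-1)$. Then $K_{\rm opt}<5\epsilon$. On the other hand, by (4.1),
$$J_1(t)\ge\frac2t\max\{1,\epsilon(e^t-1)\}\ge\frac2{\ln(1+1/\epsilon)}.$$
Let $\epsilon\to0$. ∎

**Corollary 3.** *Let all variances equal $\sigma^2$, and put $d=\Delta^2/\sigma^2$. The optimal first-stage size and the optimal expected sample size per population are both asymptotic to $2\ln k/\Psi_j^{-1}(d)$. In particular,*
$$K_1=\frac2{\ln(1+d)},\qquad K_2=\begin{cases}1/\ln(1+d/4),&d\le4,\\ 2/\ln d,&d\ge4.\end{cases}$$

*Proof.* By Lemma 5, $J_j$ strictly decreases up to $\Psi_j^{-1}(d)$ and strictly increases afterwards. ∎

This answers the second question. The logarithmic order predicted in [10] is correct, but both parts of the conjecture fail. With equal variances, $N_0\sim2\ln k$ is optimal for $P_E$ only when $d=e-1$, and for $P_R$ with $h_k^{(2)}$ only when $d=4(\sqrt e-1)$. Under optimal tuning, the relative efficiencies $K_2/K_1$ and $K_*/K_1$ always exceed one, and both tend to $2$ as $d\to0$.

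### 4.4 Numerical Values

Table 1 evaluates the limiting formulas for equal variances. Convergence should be expected to be slow, since for $\nu$ of order $\ln k$ the neglected term $T_0$ has relative size of order $(\ln k)^{-1/2}$.

| $\Delta/\sigma$ | Known variance | $P_E$, best $N_0$ | $P_E$, $N_0\sim2\ln k$ | $P_R$ with $h_k^*$, best $N_0$ | $P_R$ with $h_k^{(2)}$, best $N_0$ |
|---|---|---|---|---|---|
| 1/2 | 8.00 | 8.96 | 13.75 | 16.26 | 16.49 |
| 1 | 2.00 | 2.89 | 3.44 | 4.29 | 4.48 |
| 2 | 0.50 | 1.24 | 2.00 | 1.40 | 1.44 |

*Table 1. Limit of the expected sample size per population divided by $\ln k$, for $s=1$ and without random skipping.*

## 5 Discussion

For local procedures, the first-order effect of not knowing the variances is to replace $\sqrt{2y}$ by $\sqrt{e^{2y}-1}$ in equation (3.1). Up to random skipping, the Dudewicz–Dalal procedure reaches this optimum only if the variances are asymptotically equal and its first stage is tuned to their unknown value. Algorithm 1 needs no such tuning. Three questions remain.

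1. How much can be saved if the populations share their sample variances, but not their means, during sampling? Lemma 4 uses the independence of the records and does not cover this case.
2. What is the optimal sample size when $p$ tends to one polynomially fast in $k$?
3. What are the second-order terms? They would guide the choice of the pilot size in Algorithm 1. For the classical constants they require the limit laws asked for in [9], which Theorem 2.2 does not provide.

## References

[1] Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25, 16–39.

[2] Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17, 122–142.

[3] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

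[4] Dudewicz, E. J. and Dalal, S. R. (1975). Allocation of observations in ranking and selection with unequal variances. *Sankhyā B* 37, 28–78.

[5] Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7, 1079–1105.

[6] Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* 26, 2605–2638.

[7] Hall, P. (1981). Asymptotic theory of triple sampling for sequential estimation of a mean. *Ann. Statist.* 9, 1229–1238.

[8] Hong, L. J., Fan, W. and Luo, J. (2020). Review on ranking and selection: a new perspective. arXiv:2008.00249.

[9] Jacobovic, R. (2018). Asymptotic comparison of two-stage selection procedures under quasi-Bayesian framework. arXiv:1812.10742.

[10] Jacobovic, R. and Zuk, O. (2017). On the asymptotic efficiency of selection procedures for independent Gaussian populations. *Electron. J. Statist.* 11, 5375–5405. arXiv:1707.00314.

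[11] Jourdan, M., Degenne, R. and Kaufmann, E. (2022). Dealing with unknown variances in best-arm identification. arXiv:2210.00974.

[12] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 4–22.

[13] Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. *IEEE Trans. Inform. Theory* 60. arXiv:1212.1801.

[14] Rinott, Y. (1978). On two-stage selection procedures and related probability-inequalities. *Comm. Statist. Theory Methods* 7, 799–811.

[15] Robbins, H. and Siegmund, D. (1968). Iterated logarithm inequalities and related statistical procedures. In *Mathematics of the Decision Sciences, Part 2*. Amer. Math. Soc.

[16] Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Ann. Math. Statist.* 16, 243–258.

[17] Zhong, Y. and Hong, L. J. (2022). Knockout-tournament procedures for large-scale ranking and selection in parallel computing environments. *Oper. Res.* 70, 432–453.
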